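# Optimal estimation of the eigenvalues and associated subspaces of covariance matrices with known multiplicities from fewer observations than dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract*—An $M\times M$ covariance matrix with a fixed number $L\ge2$ of distinct eigenvalues of known multiplicities is observed through $N$ independent samples. Mestre's estimators of its eigenvalues, and of bilinear forms of its eigenprojections, are consistent when $N$ is proportional to $M$ and a splitting condition holds. We construct estimators that need neither restriction. We assume a fourth-moment condition, $M/N$ bounded away from zero, and a fixed, sufficiently wide class of bounded and separated spectra. For multiplicities proportional to $M$, uniformly consistent estimation of the eigenvalues is possible if and only if $N\gg M^{1-2/L}$, and that of the bilinear forms if and only if $N\gg M^{1-1/(L-1)}$. We determine the order of both minimax mean squared errors, for the eigenvalues with arbitrary multiplicities. For complex Gaussian data, proportional multiplicities and $M/N\to\infty$, we also find the exact constants above these thresholds.

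## I. INTRODUCTION

Many array processing methods rest on the spectral decomposition of a covariance matrix. The noise power is one of its eigenvalues, and MUSIC evaluates a quadratic form of one of its eigenprojections. With a large array, these quantities may have to be estimated from far fewer snapshots than sensors.

Let $y(1),\dots,y(N)\in\mathbb C^M$ be i.i.d. observations with covariance matrix
$$R=\sum_{m=1}^L\gamma_mP_m,\qquad 0<\gamma_1<\dots<\gamma_L,$$
where $P_m$ is an orthogonal projection of known rank $K_m$. The quantities to be estimated are $\gamma_m$ and
$$\eta_m=s_1^HP_ms_2,$$
for given vectors $s_1,s_2$.

Mestre [1, Theorem 2], [2] obtained strongly consistent estimators of both. His theorem assumes i.i.d. entries with sixteen moments, fixed proportions $K_m/M$, a finite positive limit of $M/N$, and a splitting condition. The last requires $N$ to exceed a multiple of $M$ that depends on the spectrum.

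The purpose of this paper is to determine how many observations are really necessary. Under the assumptions of Section II, and for multiplicities proportional to $M$, the minimax mean squared errors have the orders
$$\min\Big\{1,\frac{M^{L-2}}{N^{L}}\Big\}\ \text{ for }\gamma_m,\qquad \min\Big\{1,\frac{M^{L-2}}{N^{L-1}}\Big\}\ \text{ for }\eta_m. \tag{1}$$
Thus a vanishing number of observations per dimension suffices. When $L\ge3$, the subspaces require polynomially more observations than the eigenvalues, even if the eigenvalues are known.

## II. EXISTING ESTIMATORS OF EIGENVALUES AND SUBSPACES

When $M/N$ has a finite positive limit, the splitting condition was removed for the eigenvalues by the moment methods of Bai, Chen and Yao [3] and of Yao, Kammoun and Najim [4], which also estimate the multiplicities. In the same regime, Rubio and Mestre [5] estimated quadratic forms of powers of $R$, and Deitmar [6] obtained rates for holomorphic spectral statistics.

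For $N\ll M$, the closest work is that of Kong and Valiant. They estimate $\operatorname{tr}R^k/M$ by cycle statistics, consistently when $N\gg M^{1-2/k}$ [7], and they use chain statistics for regression functionals [8]. Our estimators are built from statistics of this kind, and the idea behind Lemma 1 is theirs.

Several lower bounds are related to ours. Cai and Ma [9] found the detection boundary governed by the second moment. Li and Woodruff [10] obtained tight sketching bounds for even Schatten norms, using a spike that grows with the dimension. Chételat and Wells [11] showed that white Wishart matrices change behavior at the scales $N^k\asymp M^{k-2}$. Fanizza, O'Donnell and Wadhwa [12] proved lower bounds for the spectrum of a quantum state. These works do not give the minimax error for a bounded spectrum with prescribed multiplicities, nor for its eigenprojections. The main contributions here are those errors and their exact constants.

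Fix $L\ge2$, $\kappa\ge1$ and $0<\delta\le(400L^3)^{-1}$. Decreasing $\delta$ only weakens the following assumptions.

**(As1)** $y(n)=R^{1/2}x(n)$, where the $x(n)$ are i.i.d. copies of a vector $x$ such that $\mathbb E xx^H=I$ and, for every complex matrix $A$,
$$\mathbb E|x^HAx-\operatorname{tr}A|^2\le\kappa\|A\|_F^2 .$$

**(As2)** $N\ge2L$, $M\ge\delta N$, and $\gamma=(\gamma_1,\dots,\gamma_L)$ belongs to
$$\Gamma=\{\gamma:\ \gamma_1\ge\delta,\ \ \gamma_{r+1}-\gamma_r\ge\delta\text{ for all }r<L,\ \ \gamma_L\le1/\delta\}.$$

**(As3)** $s_1,s_2$ are deterministic, with norm at most one.

Assumption (As1) holds for independent standardized entries with bounded fourth moments, and hence under the model of [1]. It does not require independent entries. "Gaussian" will mean circular complex Gaussian, for which (As1) holds with $\kappa=1$.

We call the multiplicities *proportional* if $K_r\ge\delta M$ for all $r$. The positive constants $c,C$ depend only on $L,\delta,\kappa$. We write
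$$\rho=\max\{1,M/N\},\qquad a_m=\prod_{r\ne m}(\gamma_m-\gamma_r)^{-1},$$
and $N^{\underline k}$, $N^{\overline k}$ for the falling and rising factorials. Note that $M/N\le\rho\le M/(\delta N)$.

## III. CHARACTERIZATION OF THE SPECTRUM THROUGH THE POWERS OF $R$

Set $\hat R^{[0]}=I$ and, for $1\le k\le L$,
$$\hat R^{[k]}=\frac1{N^{\underline k}}\sum_{n_1,\dots,n_k\ \text{distinct}}y(n_1)y(n_1)^H\cdots y(n_k)y(n_k)^H .$$
This Hermitian matrix is an unbiased estimator of $R^k$. Let $\Pi_k$ be the same average with each $y(n)y(n)^H$ replaced by $y(n)y(n)^H-R$.

**Lemma 1:** Under (As1)–(As2), for every deterministic $A$ and $1\le k\le L$,
$$\mathbb E|\operatorname{tr}A(\hat R^{[k]}-R^k)|^2\le C\|A\|_F^2\,\rho^{k-1}/N,$$
$$\mathbb E|\operatorname{tr}A(\hat R^{[k]}-R^k-\Pi_k)|^2\le C\|A\|_F^2\,\rho^{k-2}/N .$$

Since the multiplicities and the ordering are known, $j$ power sums determine $j$ eigenvalues. The next lemma makes this quantitative, uniformly in the multiplicities. Its proof is the classical sign-change argument for Chebyshev systems [13].

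**Lemma 2:** If $\gamma,\gamma'\in\Gamma$ and $\mathcal H\subset\{1,\dots,L\}$ has $j\ge1$ elements, then
$$\sum_{r\in\mathcal H}K_r|\gamma_r'-\gamma_r|\le C\max_{1\le k\le j}\Big|\sum_{r\in\mathcal H}K_r\big((\gamma_r')^k-\gamma_r^k\big)\Big| .$$

## IV. MAIN RESULTS

All proofs are given in the appendices.

### A. Consistent estimators without the splitting condition

Sort the multiplicities as $K_{(1)}\ge\dots\ge K_{(L)}$, put $K_{(L+1)}=0$, and define
$$\varepsilon=\max_{1\le j\le L}\min\{\rho^{j/2},K_{(j)}\}.$$
Let $\nu$ be the largest $j\le L$ with $\rho^{j/2}\le K_{(j)}$. It exists because $K_{(1)}\ge M/L$ and $MN\ge L^2$. With $\hat p_k=\operatorname{tr}\hat R^{[k]}$, choose measurably
$$\hat\gamma\in\arg\min_{\gamma'\in\Gamma}\ \max_{1\le k\le\nu}\Big|\hat p_k-\sum_{r=1}^LK_r(\gamma_r')^k\Big| . \tag{2}$$

Let $\sum_{k=0}^{L-1}\ell_{m,k}(\gamma)z^k$ be the Lagrange polynomial that equals one at $\gamma_m$ and zero at the other $\gamma_r$. Its leading coefficient is $a_m$. Define $\hat\eta_m$ as the point of the closed unit disc nearest to
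$$\sum_{k=0}^{L-1}\ell_{m,k}(\hat\gamma)\,s_1^H\hat R^{[k]}s_2 . \tag{3}$$

**Theorem 1:** Under (As1)–(As3), for arbitrary multiplicities,
$$\mathbb E|\hat\gamma_m-\gamma_m|^2\le C\min\{1,\varepsilon^2/K_m^2\}.$$
If $\min_rK_r\ge\delta M/\sqrt N$, then also
$$\mathbb E|\hat\eta_m-\eta_m|^2\le C\min\{1,M^{L-2}/N^{L-1}\}.$$

### B. Minimum number of observations

**Theorem 2:** Assume (As2), Gaussian observations and arbitrary multiplicities.

(i) Every estimator $\tilde\gamma_m$ satisfies
$$\sup_{R:\,\gamma\in\Gamma}\mathbb E|\tilde\gamma_m-\gamma_m|^2\ge c\min\{1,\varepsilon^2/K_m^2\}.$$

(ii) Fix any $\gamma\in\Gamma$ and any unit vector $s_1=s_2=s$. Every estimator $\tilde\eta_m$, even one that uses $\gamma$, satisfies
$$\sup_{R\text{ with eigenvalues }\gamma}\mathbb E|\tilde\eta_m-\eta_m|^2\ge c\min\{1,M^{L-2}/N^{L-1}\}.$$

For proportional multiplicities, $\varepsilon\asymp\min\{\rho^{L/2},M\}$, so the two theorems give (1). Call an estimator *uniformly consistent* if its largest mean squared error under (As1)–(As3) tends to zero.

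**Corollary 1:** Let the multiplicities be proportional and let $N\to\infty$, with $M=M(N)$. A uniformly consistent estimator exists

- for $\gamma_m$, if and only if $N/M^{1-2/L}\to\infty$;
- for $\eta_m$, if and only if $N/M^{1-1/(L-1)}\to\infty$.

Suppose that the relevant condition holds with $N/\log N$ in place of $N$. Compute (2) or (3) on $\lceil16\log N\rceil$ disjoint batches of equal, maximal size, and take the median of the results, separately for real and imaginary parts. The error of this estimator tends to zero almost surely.

The last statement covers $M/N\to c_0\in(0,\infty)$. It therefore gives the conclusion of [1, Theorem 2], for different estimators, with four moments and no splitting condition.

### C. Exact asymptotic errors

For a unit vector $s_1=s_2=s$, define
$$V_m^\gamma(R)=\frac{a_m^2\,(\operatorname{tr}R^2)^L}{L\,K_m^2\,N^L},\qquad V_m^\eta(R)=\frac{a_m^2\,(s^HRs)^2\,(\operatorname{tr}R^2)^{L-2}}{N^{L-1}} .$$

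**Theorem 3:** Assume (As2), Gaussian observations, proportional multiplicities and $M/N\to\infty$.

(i) Suppose that $N^L/M^{L-2}\to\infty$. Let $\mathcal O$ be any fixed nonempty open set whose closure lies in the interior of $\Gamma$. Then
$$\inf_{\tilde\gamma_m}\ \sup_{R:\,\gamma\in\mathcal O}\frac{\mathbb E|\tilde\gamma_m-\gamma_m|^2}{V_m^\gamma(R)}\to1,$$
and $\hat\gamma_m$ attains this limit.

(ii) Suppose that $N^{L-1}/M^{L-2}\to\infty$. Uniformly over $R$ with $\gamma\in\Gamma$,
$$\mathbb E|\hat\eta_m-\eta_m|^2\le(1+o(1))V_m^\eta(R).$$
Conversely, fix $\gamma\in\Gamma$ and a nonempty relatively open subset $\mathcal O'$ of the probability simplex. Then
$$\inf_{\tilde\eta_m}\ \sup_R\frac{\mathbb E|\tilde\eta_m-\eta_m|^2}{V_m^\eta(R)}\to1,$$
where $R$ ranges over the matrices with eigenvalues $\gamma$ and $(\eta_1,\dots,\eta_L)\in\mathcal O'$.

In this regime, knowing the eigenvalues does not improve even the constant in the estimation of $\eta_m$.

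## V. EXAMPLES

The spectrum simulated in [1] has eigenvalues $1,4,7$ in proportions $3/5,1/5,1/5$. The splitting condition requires $N$ of order $M$. By Corollary 1, the eigenvalues need only $N\gg M^{1/3}$ and the subspaces only $N\gg M^{1/2}$. Here $\operatorname{tr}R^2=13.6M$ and $a_3=1/18$, so the optimal errors in Theorem 3 are
$$V_3^\gamma\approx64.7\,M/N^3,\qquad V_3^\eta\approx0.042\,(s^HRs)^2M/N^2 .$$

Now let the multiplicities be arbitrary. If $M\asymp N$, then $\varepsilon\asymp1$, and the minimax mean squared error for $\gamma_m$ has order $K_m^{-2}$. Uniform consistency is then possible exactly when $K_m\to\infty$, however slowly. If $L=2$ and $M\ge N$, the eigenvalue with the smaller multiplicity $K$ can be estimated uniformly consistently exactly when $KN/M\to\infty$.

## VI. CONCLUSIONS

For a fixed number of separated eigenvalues with known, proportional multiplicities, consistent estimation needs neither spectral splitting nor a sample size comparable to the dimension. The thresholds are $M^{1-2/L}$ for the eigenvalues and $M^{1-1/(L-1)}$ for the subspaces. Above them, the proposed estimators have the optimal constants for Gaussian data as $M/N\to\infty$. We have not determined the minimax error for $\eta_m$ when the eigenvalues are unknown and some multiplicity is of smaller order than $M/\sqrt N$.

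## APPENDIX A: PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 1.** Put $X_n=x(n)x(n)^H-I$. By (As1), every deterministic $B$ satisfies
$$\mathbb E|\operatorname{tr}X_nB|^2\le\kappa\|B\|_F^2,\qquad \mathbb E\|X_nB\|_F^2\le\kappa M\|B\|_F^2 .$$
The second bound follows by applying the first to each entry of $X_nB$.

Substitute $y(n)y(n)^H=R+R^{1/2}X_nR^{1/2}$ in $\hat R^{[k]}$ and expand. Then $\hat R^{[k]}-R^k$ is a sum of $2^k-1$ terms. Each is an average, over tuples of $i$ distinct indices with $1\le i\le k$, of a product
$$B_0X_{n_1}B_1\cdots X_{n_i}B_i,$$
where the $B_l$ are deterministic and $\|B_l\|\le C$. The only term with $i=k$ is $\Pi_k$.

Apply the first bound to $X_{n_1}$ and then the second to $X_{n_2},\dots,X_{n_i}$, conditioning on the remaining factors each time. The trace of $A$ times the product has second moment at most $CM^{i-1}\|A\|_F^2$. Tuples with different underlying sets give orthogonal variables. Averaging therefore multiplies this bound by at most $i!/N^{\underline i}\le CN^{-i}$. Summing over $i\le k$, or over $i\le k-1$, proves the two claims. ∎

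**Proof of Lemma 2.** Discard the indices with $\gamma_r'=\gamma_r$. For the others, let $I_r$ be the interval with endpoints $\gamma_r,\gamma_r'$, and give it the sign of $\gamma_r'-\gamma_r$. Both endpoints of $I_r$ increase with $r$.

If $r<r'$ have opposite signs, then $\min I_{r'}-\max I_r$ equals $\gamma_{r'}-\gamma_r$ or $\gamma'_{r'}-\gamma'_r$, so it is at least $\delta$. Place a root at the midpoint of the gap at each change of sign between consecutive intervals. This gives a polynomial $g$ with leading coefficient $\pm1$, degree at most $j-1$ and bounded coefficients. We can choose its overall sign so that on each $I_r$ it has the sign of $I_r$. Its modulus there is at least $(\delta/2)^{j-1}$. Hence
$$(\delta/2)^{j-1}\sum_{r\in\mathcal H}K_r|\gamma_r'-\gamma_r|\le\sum_{r\in\mathcal H}K_r\int_{\gamma_r}^{\gamma_r'}g(z)\,dz .$$
The right side is a linear combination, with bounded coefficients, of the first $j$ differences of power sums. ∎

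**Proof of Theorem 1.** The definition of $\nu$ gives $\rho^{\nu/2}\le\varepsilon$ and $K_{(\nu+1)}\le\varepsilon$. Put $p_k=\operatorname{tr}R^k$ and $e=\max_{k\le\nu}|\hat p_k-p_k|$. Lemma 1 with $A=I$ gives $\mathbb Ee^2\le C\rho^\nu\le C\varepsilon^2$.

By (2), $|\sum_rK_r(\hat\gamma_r^k-\gamma_r^k)|\le2e$ for $k\le\nu$. Let $\mathcal H$ index the $\nu$ largest multiplicities. The other indices contribute at most $CK_{(\nu+1)}$ to these sums, and also to $\sum_rK_r|\hat\gamma_r-\gamma_r|$. Lemma 2 yields
$$\sum_{r=1}^LK_r|\hat\gamma_r-\gamma_r|\le C\big(e+K_{(\nu+1)}\big). \tag{4}$$
Since $\Gamma$ is bounded, the first claim follows.

Write $\mu_k=s_1^HR^ks_2$ and $\hat\mu_k=s_1^H\hat R^{[k]}s_2$, so that $\eta_m=\sum_k\ell_{m,k}(\gamma)\mu_k$. The error of (3) is
$$\sum_k\ell_{m,k}(\hat\gamma)(\hat\mu_k-\mu_k)+\sum_k\big(\ell_{m,k}(\hat\gamma)-\ell_{m,k}(\gamma)\big)\mu_k . \tag{5}$$
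The functions $\ell_{m,k}$ are bounded and Lipschitz on $\Gamma$. By Lemma 1 with $A=s_2s_1^H$, the first sum has second moment at most $C\rho^{L-2}/N$. By (4), the second has second moment at most
$$C\rho^L/\min_rK_r^2\le C\rho^LN/M^2\le C\rho^{L-2}/N .$$
Projection onto the unit disc does not increase the error, and bounds it by two. ∎

**Proof of Corollary 1.** The equivalences follow from Theorems 1 and 2. For the last statement, fix a tolerance. By Theorem 1, for large $N$ each batch exceeds it with probability at most $1/4$. With $B=\lceil16\log N\rceil$ independent batches, Hoeffding's inequality shows that a median exceeds it with probability at most $e^{-B/8}\le N^{-2}$. The Borel–Cantelli lemma concludes. ∎

## APPENDIX B: AN INFORMATION INEQUALITY

The lower bounds use the van Trees inequality [14] and the classical fact that the score of a statistic is a conditional expectation. The main step is to exhibit a variable of small variance with the same conditional expectation as the score.

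### 1) Reduction to an invariant statistic

Divide $\{1,\dots,M\}$ into blocks of sizes $K_1,\dots,K_L$. Let $D$ be diagonal, with entries $d_i=\gamma_r$ on block $r$.

- If the target is $\gamma_m$, put $s=v=0$ and mark no indices.
- If the target is $\eta_m$, take positive $\eta_r$ with sum one and *mark* $n_0\ge1$ indices in each block. Put $v_i=\sqrt{\eta_r/n_0}$ on the marked indices of block $r$, and $v_i=0$ elsewhere.

Take $R=ODO^H$, with $O$ unitary and $O^Hs=v$. In the second case $s^HP_rs=\eta_r$. The Gaussian data matrix is $Y=OD^{1/2}\Xi$, where $\Xi$ has rows $\xi_i^H$ and the $\xi_i$ are independent $\mathcal{CN}(0,I_N)$ vectors. Set
$$W=Y^HY=\sum_id_i\xi_i\xi_i^H,\qquad b=Y^Hs=\sum_i\sqrt{d_i}\,v_i\xi_i .$$

For a skew-Hermitian $N\times N$ matrix $\theta$ and $u\in\mathbb C^N$, define
$$\mathcal E=\exp\big(\operatorname{tr}\theta W+\mathrm iu^Hb+\mathrm ib^Hu\big),\qquad G_r=(I-\gamma_r\theta)^{-1},\qquad q_r=\theta G_r .$$
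Gaussian integration gives the characteristic function of $(W,b)$:
$$\Phi=\mathbb E\,\mathcal E=\prod_r(\det G_r)^{K_r}\exp\Big(-\sum_r\gamma_r\eta_r\,u^HG_ru\Big), \tag{6}$$
where the exponential is absent if $s=0$. All the $G_r$ and $q_r$ commute, and
$$q_r=q_{r'}+(\gamma_r-\gamma_{r'})q_rq_{r'},\qquad G_r=G_{r'}+(\gamma_r-\gamma_{r'})q_{r'}G_r . \tag{7}$$

Now let the parameters and $O$ depend smoothly on $t\in[-h,h]$, and let $\vartheta(t)$ be the target.

**Lemma 3:** Suppose that $|\dot\vartheta|\ge\omega>0$. Suppose also that for each $t$ there is a function $T_t$ of $\Xi$ such that $\mathbb E|T_t|^2\le\mathcal I$ and
$$\mathbb E[T_t\mathcal E]=\partial_t\Phi\qquad\text{for all }\theta,u. \tag{8}$$
Then the worst mean squared error of any estimator, over the matrices with these parameters, is at least $\omega^2/(\mathcal I+\pi^2/h^2)$.

*Proof.* We may assume the estimator $\tilde\vartheta$ real and bounded. Let $g(Y)$ be the Haar average of $\tilde\vartheta(QY)$ over the unitary matrices $Q$ with $Qs=s$. Replacing $R$ by $QRQ^H$ preserves the parameters. By Jensen's inequality, the risk of $g$ at each $t$ is at most the worst risk of $\tilde\vartheta$. Moreover $g$ is a function of $(W,b)$, since the Gram matrix of $[s,Y]$ determines the orbit of $Y$.

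Let $S_t$ be the score of the Gaussian law of $Y$. It satisfies (8). Uniqueness of Fourier transforms gives
$$\bar S_t:=\mathbb E[S_t\mid W,b]=\mathbb E[T_t\mid W,b].$$
Thus $\mathbb E\bar S_t^2\le\mathcal I$, $\mathbb E\bar S_t=0$ and $\partial_t\mathbb Eg=\mathbb E[g\bar S_t]$. For the density $f(t)=h^{-1}\cos^2(\pi t/2h)$, integration by parts yields
$$\int\mathbb E\big[(g-\vartheta)(\bar S_t+\dot f/f)\big]f\,dt=\int\dot\vartheta f\,dt .$$
Apply the Cauchy–Schwarz inequality, using $\int\dot f^2/f=\pi^2/h^2$. ∎

### 2) Variables with prescribed transforms

Put $Z_i=\xi_i\xi_i^H-I_N$.

**Lemma 4:** Let $F=\sum c(i_1,\dots,i_k)Z_{i_1}\cdots Z_{i_k}$, summed over tuples of distinct indices, and let $\Sigma=\sum|c(i_1,\dots,i_k)|^2$. Then
$$\mathbb E|\operatorname{tr}F|^2\le kN^{\overline k}\Sigma\quad(k\ge1),\qquad \mathbb E\|F\|_F^2\le N^{\overline{k+1}}\Sigma\quad(k\ge0).$$

*Proof.* The entries of $Z_i$ are centered and orthonormal:
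$$\mathbb E\,(Z_i)_{\alpha\beta}\overline{(Z_i)_{\alpha'\beta'}}=\mathbf 1\{\alpha=\alpha',\ \beta=\beta'\}. \tag{9}$$
The trace of the product of $Z_1,\dots,Z_k$, taken in any order, has the form
$$t_\tau=\sum_{\alpha\in\{1,\dots,N\}^k}\ \prod_l(Z_l)_{\alpha_l\alpha_{\tau(l)}}$$
for a $k$-cycle $\tau$. Each $\tau$ arises from exactly $k$ orders. By (9),
$$\mathbb E\,t_\tau\overline{t_{\tau'}}=\#\{\alpha:\alpha\circ\tau=\alpha\circ\tau'\}=N^{\operatorname{cyc}(\tau'\tau^{-1})},$$
where $\operatorname{cyc}$ counts cycles.

Tuples with different underlying sets are orthogonal, and $\sum_{\sigma\in S_k}N^{\operatorname{cyc}(\sigma)}=N^{\overline k}$. So the Gram matrix of the traces has nonnegative entries and row sums at most $kN^{\overline k}$. This proves the first bound.

For the second, $\mathbb E\|F\|_F^2=\mathbb E|\operatorname{tr}Z_0F|^2$ for an independent copy $Z_0$. With $Z_0$ in first position, each $(k+1)$-cycle arises from exactly one order, and the same argument applies. ∎

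For a word $\mathbf r=(r_1,\dots,r_k)$ of block labels, let $Z_{\mathbf r}$ be the average of $\prod_l(Z_{i_l}/\gamma_{r_l})$ over distinct unmarked indices $i_l$ in block $r_l$. Put $q_{\mathbf r}=\prod_lq_{r_l}$. For the empty word, both equal $I$. If $n_{\mathbf r}$ tuples are averaged, the value of $\Sigma$ for $Z_{\mathbf r}$ is $(n_{\mathbf r}\prod_l\gamma_{r_l}^2)^{-1}$.

Put $\beta_r=\sqrt{\gamma_r\eta_r/n_0}$. Let $U_{rr'}(F)$ be the average of $\xi_i^HF\xi_{i'}/(\beta_r\beta_{r'})$ over distinct marked indices $i$ in block $r$ and $i'$ in block $r'$.

The weight $\mathcal E/\Phi$ factorizes over the $\xi_i$. Under this weight, Gaussian integration gives the following means in block $r$:

- an unmarked $Z_i$ has mean $G_r-I=\gamma_rq_r$;
- a marked $\xi_i$ has mean $\mathrm i\beta_rG_ru$;
- a marked $\xi_i^H$ has mean $\mathrm i\beta_ru^HG_r$.

Consequently,
$$\mathbb E[\mathcal E\operatorname{tr}Z_{\mathbf r}]=\Phi\operatorname{tr}q_{\mathbf r},\qquad \mathbb E[\mathcal E\,U_{rr'}(Z_{\mathbf r})]=-\Phi\,u^HG_rq_{\mathbf r}G_{r'}u . \tag{10}$$

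Finally, let $F$ depend only on unmarked indices. By circularity, the variables $\xi_i^HF\xi_{i'}$ for ordered pairs of distinct marked indices are orthogonal, with second moment $\mathbb E\|F\|_F^2$. Hence
$$\mathbb E\Big|\sum_{r,r'}c_{rr'}U_{rr'}(F)\Big|^2=\mathbb E\|F\|_F^2\sum_{r,r'}\frac{|c_{rr'}|^2\chi_{rr'}}{\gamma_r\eta_r\gamma_{r'}\eta_{r'}}, \tag{11}$$
where $\chi_{rr'}=1$ for $r\ne r'$ and $\chi_{rr}=n_0/(n_0-1)$. Diagonal terms will be used only when $n_0\ge2$.

## APPENDIX C: PROOF OF THEOREM 2

Let $*$ label a block of largest size, so that $K_*\ge M/L$, and put $\Delta_r=\gamma_r-\gamma_*$. We may assume that $M$ exceeds a constant depending on $L,\delta$. Otherwise $M$ and $N$ are both bounded, and the ordinary score $T_t=S_t$ satisfies the required bounds along the paths below.

### 1) Eigenvalues

Let $\mathcal H$ index the $j$ largest multiplicities, with $j$ large enough that $m\in\mathcal H$. Put $a_r^{\mathcal H}=\prod_{r'\in\mathcal H\setminus\{r\}}(\gamma_r-\gamma_{r'})^{-1}$. Start from $\gamma_r(0)=1+4\delta r$ and solve
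$$K_r\dot\gamma_r=a_r^{\mathcal H}\quad(r\in\mathcal H),\qquad\dot\gamma_r=0\quad(r\notin\mathcal H).$$
The box $\max_r|\gamma_r-\gamma_r(0)|\le\delta$ lies in $\Gamma$, and on it $c\le|a_r^{\mathcal H}|\le C$. The solution therefore stays in the box for $|t|\le h=cK_{(j)}$. There $|\dot\gamma_m|\ge c/K_m$, $\gamma_r\ge1$ and $|\Delta_r|\le\Delta:=4L\delta$.

By (6), $\partial_t\Phi=\Phi\sum_{r\in\mathcal H}a_r^{\mathcal H}\operatorname{tr}q_r$. Take $J=j+\lceil\log_2N\rceil$. Iterating (7) gives
$$q_r=\sum_{k=1}^J\Delta_r^{k-1}q_*^k+\Delta_r^Jq_rq_*^J .$$
Put $c_k=\sum_{r\in\mathcal H}a_r^{\mathcal H}\Delta_r^{k-1}$. This is a divided difference of order $j-1$ of a polynomial of degree $k-1$, so it vanishes for $k<j$. Also $|c_k|\le C\Delta^{k-1}$. Write $*^k$ for the word that repeats $*$ exactly $k$ times. By (10), the variable
$$T_t=\sum_{k=j}^Jc_k\operatorname{tr}Z_{*^k}+\sum_{r\in\mathcal H\setminus\{*\}}a_r^{\mathcal H}\Delta_r^J\operatorname{tr}Z_{(r,*^J)}$$
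satisfies (8).

Since $N\le M/\delta$ and $M$ is large, $J\le K_*/2$. Also $N+J\le3N$. With $\lambda=6LN/M$, Lemma 4 gives
$$\mathbb E|\operatorname{tr}Z_{*^k}|^2\le k\lambda^k,\qquad\mathbb E|\operatorname{tr}Z_{(r,*^J)}|^2\le3N(J+1)\lambda^J .$$
Our choice of $\delta$ ensures $\Delta^2\lambda\le96L^3\delta\le1/4$. Therefore
$$\|T_t\|_{L^2}\le C\lambda^{j/2}\Big(\sum_{k\ge j}\sqrt k\,2^{-(k-j)}+2^{-(J-j)}\sqrt{N(J+1)}\Big)\le C\rho^{-j/2}.$$
Lemma 3 now bounds the worst risk from below by
$$c\,K_m^{-2}\min\{\rho^{j/2},K_{(j)}\}^2 . \tag{12}$$

Let $j_0$ attain the maximum that defines $\varepsilon$, and let $j_m$ be the position of $K_m$ in the sorted list. If $j_m\le j_0$, use (12) with $j=j_0$. Otherwise use $j=j_m$, for which $K_{(j)}=K_m$ and $\rho^{j/2}\ge\varepsilon$. Both cases give (i).

### 2) Subspaces

Keep $\gamma$ fixed, take $n_0=1$, and set $\eta_r(t)=1/L+ta_r$. Since $\sum_ra_r=0$, this path lies in the simplex, and $\eta_r\ge1/(2L)$ for $|t|\le h=c$. By (6),
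$$\partial_t\Phi=-\Phi\,u^H\Big(\sum_ra_r\gamma_rG_r\Big)u . \tag{13}$$
We have $\gamma_rG_r=\gamma_*G_*+\Delta_rG_*G_r$. Expand the last $G_r$ by applying (7) $L-2$ times. Because $\sum_ra_r\Delta_r^k=0$ for $0\le k\le L-2$, only the remainder survives:
$$\sum_ra_r\gamma_rG_r=\sum_{r\ne*}a_r\Delta_r^{L-1}\,G_*q_*^{L-2}G_r .$$
By (10), condition (8) holds for
$$T_t=\sum_{r\ne*}a_r\Delta_r^{L-1}\,U_{*r}(Z_{*^{L-2}}).$$
Lemma 4 and (11) give
$$\mathbb E|T_t|^2\le C\,N^{\overline{L-1}}\big/(K_*-1)^{\underline{L-2}}\le C\,N^{L-1}/M^{L-2}.$$
Since $|\dot\eta_m|=|a_m|\ge c$, Lemma 3 proves (ii). ∎

## APPENDIX D: PROOF OF THEOREM 3

In both parts $N\to\infty$, $\rho\to\infty$ and $\rho^{L/2}/M\to0$. In particular $\nu=L$ eventually.

### 1) Upper bounds

We use Gaussian hypercontractivity [15, Ch. 5]: on polynomials of bounded degree in Gaussian variables, the $L^4$ norm is at most a constant times the $L^2$ norm. By unitary invariance, we may take $R=D$ diagonal, with $s$ supported on a set $\mathcal A$ of at most $L$ coordinates.

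The matrices $X_n$ satisfy (9) in dimension $M$. As in Lemma 4, with $\tau$ a fixed $L$-cycle,
$$\mathbb E|\operatorname{tr}\Pi_L|^2=\frac L{N^{\underline L}}\sum_{\tau'}\ \sum_{\alpha:\,\alpha\circ\tau=\alpha\circ\tau'}\ \prod_ld_{\alpha_l}^2=(1+o(1))\frac{L(\operatorname{tr}R^2)^L}{N^L}. \tag{14}$$
Indeed, $\tau'=\tau$ contributes $(\operatorname{tr}R^2)^L$ to the double sum, and every other $L$-cycle contributes $O(M^{L-1})$.

Similarly, with $k=L-1$,
$$\mathbb E|s^H\Pi_ks|^2=(1+o(1))\frac{(s^HRs)^2(\operatorname{tr}R^2)^{k-1}}{N^k}. \tag{15}$$
To see this, expand each chain over index paths $(\alpha_0,\dots,\alpha_k)$ with endpoints in $\mathcal A$. Pairing a chain with itself gives exactly the numerator of (15).

Now pair a chain with a reordering of it. By (9), the second path must use the same edges in the new order, so the first path determines it. If $\alpha_1,\dots,\alpha_{k-1}$ are distinct and outside $\mathcal A$, only the first edge starts in $\mathcal A$, and each edge then forces the next. The order must be the original one. Thus only $O(M^{k-2})$ paths contribute to any other order, which proves (15).

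Consider the map $\gamma'\mapsto(M^{-1}\sum_rK_r(\gamma_r')^k)_{k\le L}$. Its Jacobian is a scaled Vandermonde matrix with uniformly bounded inverse, and its second derivatives are bounded. By the inverse function theorem, uniformly for $\gamma\in\mathcal O$, the minimum in (2) is zero whenever $e/M$ is below a fixed positive number.

On that event, Taylor's formula and (4) give
$$\hat p_k-p_k=k\sum_rK_r\gamma_r^{k-1}(\hat\gamma_r-\gamma_r)+O(e^2/M).$$
Multiply by $\ell_{m,k-1}(\gamma)/k$ and sum over $k$:
$$K_m(\hat\gamma_m-\gamma_m)=\sum_{k=1}^L\frac{\ell_{m,k-1}(\gamma)}k(\hat p_k-p_k)+O(e^2/M).$$
This also holds off the event, by (4), because there $e=O(e^2/M)$.

By hypercontractivity, the remainder has $L^2$ norm $O(\rho^L/M)=o(\rho^{L/2})$. By Lemma 1, the sum equals $(a_m/L)\operatorname{tr}\Pi_L$ up to $o(\rho^{L/2})$ in $L^2$. Now (14) gives the upper bound in (i).

For (ii), note that $\sqrt{V_m^\eta}\asymp\rho^{(L-2)/2}N^{-1/2}$. The second sum in (5) has $L^2$ norm $O(\rho^{L/2}/M)$, which is smaller by a factor of order $N^{-1/2}$. In the first sum, we may replace $\hat\gamma$ by $\gamma$ with a negligible error. This follows from Hölder's inequality, hypercontractivity, and the convergence of the bounded variable $\hat\gamma-\gamma$ to zero in $L^4$. By Lemma 1, the leading term is then $a_ms^H\Pi_{L-1}s$, and (15) completes the upper bound.

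### 2) Lower bounds

Taking the divided difference of $z\mapsto(1-z\theta)^{-1}$ gives
$$\sum_ra_rq_r=q_1\cdots q_L,\qquad\sum_ra_r\gamma_rG_r=G_1q_2\cdots q_{L-1}G_L . \tag{16}$$
Put $w_r=K_r\gamma_r^2/\operatorname{tr}R^2$ and $\bar q=\sum_rw_rq_r$. Averaging (7) yields
$$q_r=\bar q+\sum_{r'}w_{r'}(\gamma_r-\gamma_{r'})q_rq_{r'} . \tag{17}$$
For words of a fixed length $k$, define $F_k=\sum_{\mathbf r}(\prod_lw_{r_l})Z_{\mathbf r}$. If $n_0=o(M)$, then $n_{\mathbf r}=(1+o(1))\prod_lK_{r_l}$. The value of $\Sigma$ for $F_k$ is then
$$(1+o(1))\Big(\sum_r\frac{w_r^2}{K_r\gamma_r^2}\Big)^k=(1+o(1))(\operatorname{tr}R^2)^{-k}. \tag{18}$$

For (i), start at a point of $\mathcal O$ and follow $K_r\dot\gamma_r=a_r$ for $|t|\le h=\zeta M$, where $\zeta>0$ is small and fixed. The path stays in $\mathcal O$. By (6) and (16), $\partial_t\Phi=\Phi\operatorname{tr}(q_1\cdots q_L)$.

By (17), $q_1\cdots q_L$ equals $\bar q^L$ plus a combination, with bounded coefficients, of terms $q_{\mathbf r}$ whose words have length between $L+1$ and $2L$. Replace each $q_{\mathbf r}$ by $Z_{\mathbf r}$ and take the trace. By (10), the resulting $T_t$ satisfies (8). Its leading part is $\operatorname{tr}F_L$. By Lemma 4, the other terms have second moment $O((N/M)^{L+1})$. With (18),
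$$\mathbb E|T_t|^2\le(1+o(1))\,LN^L/(\operatorname{tr}R^2)^L .$$
The term $\pi^2/h^2=O(M^{-2})$ is negligible in comparison. Along the path, $a_m$ and $\operatorname{tr}R^2$ vary by factors $1+O(\zeta)$. Lemma 3 gives a normalized worst risk of at least $1-O(\zeta)-o(1)$. Letting $\zeta\to0$ proves (i).

For (ii), take $n_0=\lfloor\sqrt M\rfloor$ and a point $\eta(0)\in\mathcal O'$ with positive coordinates. Follow $\eta_r(t)=\eta_r(0)+ta_r$ for $|t|\le h=\zeta$. Put $w_r'=\gamma_r\eta_r/(s^HRs)$ and $\bar G=\sum_rw_r'G_r$. Since $q_{r'}G_r=q_rG_{r'}$, identity (7) gives
$$G_r=\bar G+\sum_{r'}w'_{r'}(\gamma_r-\gamma_{r'})q_rG_{r'} .$$
Together with (17), this writes $G_1q_2\cdots q_{L-1}G_L$ as $\bar G\bar q^{L-2}\bar G$ plus a combination, with bounded coefficients, of terms $G_rq_{\mathbf r}G_{r'}$ whose words have length between $L-1$ and $2L-2$.

Replace each $G_rq_{\mathbf r}G_{r'}$ by $U_{rr'}(Z_{\mathbf r})$. By (10), (13) and (16), the resulting $T_t$ satisfies (8). Its leading part is $\sum_{r,r'}w_r'w_{r'}'U_{rr'}(F_{L-2})$. By Lemma 4 and (11), the other terms have second moment $O(N(N/M)^{L-1})$. Since $\sum_r(w_r')^2/(\gamma_r\eta_r)=1/(s^HRs)$, equations (11) and (18) give
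$$\mathbb E|T_t|^2\le(1+o(1))\frac{N^{L-1}}{(s^HRs)^2(\operatorname{tr}R^2)^{L-2}} .$$
The right side tends to infinity, so $\pi^2/h^2$ is negligible. Apply Lemma 3 with $\omega=|a_m|$ and let $\zeta\to0$. This proves (ii). ∎
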